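\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{times,amsmath,amssymb}
\usepackage{tikz}

\newtheorem{mydef}{Definition}
\newtheorem{myassump}{Assumption}
\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{myprop}{Proposition}
\newtheorem{myproblem}{Problem}
\newtheorem{mycontrolobj}{Objective}

\title{{\LARGE {\bf A Short Proof that Minimal Reachability is NP-Hard}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tzoumas, Jadbabaie and Pappas showed that it is NP-hard to find the fewest state variables that must be actuated to steer a linear time-invariant system to a given state, or into a given subset. We derive both results from one reduction from exact cover by 3-sets, whose proof takes two paragraphs: one writes down an input, and the other counts nodes. No theorem of linear systems theory is used. The argument covers zero-one diagonal and zero-one column input matrices, and every positive time horizon. The hard instances have a zero-one system matrix $A$ with $A^2=0$ and at most three ones per column. The greedy approximation guarantee stated by the same authors is known to be incorrect, and we include a nine-node counterexample to it.
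\end{abstract}

\section{Introduction}

In a large network, such as a power grid or a neural circuit, only a few nodes can be equipped with actuators. Choosing the fewest nodes that make a linear system controllable is NP-hard \cite{Olshevsky}. Often, however, just one state transfer is needed, and this may take far fewer actuators. Tzoumas, Jadbabaie and Pappas \cite{TJP} introduced the corresponding \emph{minimal reachability problem}. Their main result is that it too is NP-hard \cite[Theorem~1]{TJP}, as is its variant where the target is a subset \cite[Theorem~2]{TJP}.

In this paper, we give a short proof of both theorems. Fig.~\ref{fig:cover} contains the idea. Given a family of triples from a set of $3k$ elements, we create a node for each triple and a node for each element, and let every element integrate the sum of the triples that contain it. The task is to move all the elements from $0$ to $1$, with the triples ending at $0$. An actuator on a triple can move three elements, and an actuator on an element can move only one. Hence $k$ actuators can succeed only if they sit on triples that partition the elements. If they do, one common pulse performs the transfer.

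\begin{figure}[t]
\centering
\begin{tikzpicture}[every node/.style={draw,circle,inner sep=1pt,minimum size=6mm}]
\node[fill=black!20] (a) at (1.8,1.4) {$T_1$};
\node (b) at (3.6,1.4) {$T_2$};
\node[fill=black!20] (c) at (5.2,1.4) {$T_3$};
\foreach \i in {1,...,6} \node (e\i) at (\i,0) {$\i$};
\foreach \s/\t in {a/e1,a/e2,a/e3,b/e3,b/e4,b/e5,c/e4,c/e5,c/e6}
\draw[->] (\s) -- (\t);
\end{tikzpicture}
\caption{The network for $k=2$ and the triples $\{1,2,3\}$, $\{3,4,5\}$, $\{4,5,6\}$. Starting from rest, apply the input $6-12t$ to the shaded nodes for $0\leq t\leq 1$. The upper nodes end at $0$ and the lower nodes at $1$.}
\label{fig:cover}
\end{figure}

We know of two earlier routes to the hardness of state reachability. The original one \cite{TJP} passes through controllability. It takes the matrix $V^{-1}\mathrm{diag}(1,\ldots,n)V$ of Olshevsky \cite{Olshevsky}, whose left eigenvectors encode a hitting set instance. It then argues, with the Popov--Belevitch--Hautus test, that reaching a particular state forces controllability, and finishes by invoking the reduction of \cite{Olshevsky}. Two further constructions treat uncontrollable systems and target subsets. Our single instance replaces all three, and it needs neither eigenvectors nor the result of \cite{Olshevsky}.

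The second route, which is the closest to ours, is due to Jadbabaie, Olshevsky, Pappas and Tzoumas \cite{JOPT}; the recent survey \cite{Survey} follows it as well. They embed the search for a sparse solution of a linear system into a matrix $A$ with $A^2=0$. Using \cite{FKT}, and under a stronger hypothesis than $\mathrm{P}\neq\mathrm{NP}$, they obtain a strong inapproximability result, which we do not reprove. Their embedding also gives NP-hardness when combined with \cite{Natarajan}. They consider the direct embedding and set it aside, because each actuator also adds its own coordinate vector to the reachable subspace \cite[Section~V-C]{JOPT}. Instead, they stack many copies of the linear system, find an unactuated copy by the pigeonhole principle, and extract a sparse solution from the controllability matrix. None of these steps is needed here.

Both of our ingredients are known. The two-layer incidence network is the one used for target subsets in \cite[Lemma~3]{TJP}. Exact cover with an all-ones target is the classical way to show that sparse solutions of linear equations are hard to find \cite{GJ,Natarajan}. Our contribution is the observation that the two combine with no additional gadget: the budget in exact cover is so tight that no actuator can be spent on the lower layer.

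Other related studies connect minimal controllability to set cover and set multicover \cite{Pequito,BJ}, and use exact cover for input selection under a bound on the structural controllability index \cite{HCZ}. They concern controllability, and not a single transfer.

Section~\ref{sec:pform} states the problems, and Section~\ref{sec:main} presents the reduction and the two theorems. Section~\ref{sec:ex} has two complements on which these theorems do not depend: a variant that encodes any hitting set instance, and a counterexample to the approximation guarantee \cite[Theorem~3]{TJP}, whose proof was shown to be incorrect in \cite{JOPT}. Section~\ref{sec:con} concludes, and the Appendix contains the proofs.

\section{Problem Formulation}\label{sec:pform}

\paragraph*{Notation}
We write $[n]$ for $\{1,\ldots,n\}$, $e_i$ for the $i$-th unit vector, and $\|\cdot\|$ for the Euclidean norm. The diagonal matrix with diagonal $\delta$ is $\mathrm{diag}(\delta)$.

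\subsection{Model}

Fix any two times $t_0<t_1$. We study the system
\begin{equation}\label{eq:dynamics}
\dot{x}(t)=Ax(t)+Bu(t),\qquad t_0\leq t\leq t_1,
\end{equation}
with state $x(t)\in\mathbb{R}^n$ and integrable input $u$. The indices $1,\ldots,n$ are called nodes. The matrix $A$ is given, and $B$ is to be chosen in one of the two forms considered in \cite{TJP}.

\begin{myassump}\label{assump:B}
For some $\delta\in\{0,1\}^n$, either $B=\mathrm{diag}(\delta)$ (the \emph{diagonal model}), or $B=\delta$ and $u$ is scalar (the \emph{column model}).
\end{myassump}

Node $i$ is \emph{actuated} if $\delta_i=1$. In both models, the number of actuated nodes is the number of non-zero entries of $B$. Also, in both models, an unactuated node receives no input, and one common signal can be sent to all actuated nodes.

\subsection{Minimal Reachability Problems}

\begin{mycontrolobj}[Reachability]
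Given $x(t_0)$, a set $\mathcal{N}\subseteq\mathbb{R}^n$ is \emph{reachable} by $(A,B)$ if some input gives $x(t_1)\in\mathcal{N}$. A state $\chi$ is reachable if $\{\chi\}$ is.
\end{mycontrolobj}

\begin{myproblem}[Minimal State Reachability]\label{pr:1}
Given $A$, $x(t_0)$ and $\chi$, actuate as few nodes as possible so that $\chi$ is reachable.
\end{myproblem}

\begin{myproblem}[Minimal Subset Reachability]\label{pr:2}
Given $A$, $x(t_0)$ and $\mathcal{N}$, actuate as few nodes as possible so that $\mathcal{N}$ is reachable.
\end{myproblem}

In the decision versions, an integer $k$ is also given, and one asks whether at most $k$ actuated nodes suffice.

\section{Main Results}\label{sec:main}

We show that the decision versions of Problems~\ref{pr:1} and~\ref{pr:2} are NP-hard. The only result that we import is the NP-completeness of the following problem \cite[Problem~SP2]{GJ}.

\begin{mydef}[Exact Cover by 3-Sets]\label{def:x3c}
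Given three-element subsets $T_1,\ldots,T_m$ of $[3k]$, where $m\geq k\geq1$, decide whether some $k$ of them partition $[3k]$. Such a partition is an \emph{exact cover}.
\end{mydef}

\subsection{Intractability of Problem \ref{pr:1}}

Given $T_1,\ldots,T_m$, let $\Phi$ be the $3k\times m$ matrix with $\Phi_{ij}=1$ if $i\in T_j$, and $\Phi_{ij}=0$ otherwise. Set $n=m+3k$ and
\begin{equation}\label{eq:instance}
A=\begin{bmatrix}0&0\\ \Phi&0\end{bmatrix},\quad
x(t_0)=0,\quad
\chi=\sum_{i=1}^{3k}e_{m+i}.
\end{equation}
Thus, node $j\in[m]$ stands for the triple $T_j$, and node $m+i$ for the element $i$. We state the lemma for a target set, so that it applies to both problems.

\begin{mylemma}\label{lem:main}
Consider \eqref{eq:instance}, in either model. Let $\mathcal{N}$ be any set with
\[
\chi\in\mathcal{N}\subseteq\{x:\ x_{m+i}\neq0\text{ for all }i\in[3k]\}.
\]
Then $\mathcal{N}$ can be made reachable by actuating at most $k$ nodes if and only if an exact cover exists.
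\end{mylemma}

The instance \eqref{eq:instance} can be written down in polynomial time. Taking $\mathcal{N}=\{\chi\}$, we obtain:

\begin{mytheorem}\label{th:1}
Problem~\ref{pr:1} is NP-hard, in both the diagonal and the column model, and for every fixed $t_1>t_0$. This holds even if $x(t_0)=0$, the target is a zero-one vector, and $A$ is a zero-one matrix with $A^2=0$ and at most three ones per column.
\end{mytheorem}

Moreover, no solution of \eqref{eq:instance} with at most $k$ actuators makes $(A,B)$ controllable. Indeed, the proof of Lemma~\ref{lem:main} shows that the actuated nodes form an exact cover, so the three elements of an actuated triple obey the same equation and stay equal. Hardness without controllability, for which \cite[Lemma~2]{TJP} uses a second construction, is therefore included.

\subsection{Intractability of Problem \ref{pr:2}}

Lemma~\ref{lem:main} also applies to the target set of \cite[Lemma~3]{TJP},
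\[
\mathcal{P}=\{x:\ x_1=\cdots=x_m=0,\ \ x_{m+1},\ldots,x_n>0\},
\]
and to the ball $\{x:\|x-\chi\|^2\leq\epsilon\}$ when $0\leq\epsilon<1$. Hence:

\begin{mytheorem}\label{th:2}
Problem~\ref{pr:2} is NP-hard, in both models and for every fixed $t_1>t_0$, with $A$ and $x(t_0)$ restricted as in Theorem~\ref{th:1}. This holds for targets of the form $\mathcal{P}$, and also for closed balls of any fixed radius less than one.
\end{mytheorem}

The versions of the two problems for an output $y=Wx$ contain the case $W=I$, so they are NP-hard too.

\section{Examples and Discussions}\label{sec:ex}

For the two complements below, and only for them, we use a standard fact \cite[Chapter~6]{Chen}: the states reachable from $x(t_0)=0$ form the column space $\mathcal{S}(B)$ of $[B\,|\,AB\,|\cdots|\,A^{n-1}B]$.

\subsection{Networks with Self-Loops}

The instances of \cite[Lemma~1]{TJP} have two features that go beyond NP-hardness: their eigenvalues are $1,\ldots,n$, and they encode an arbitrary hitting set instance. Adding self-loops to the two-layer network recovers both.

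Let $L_1,\ldots,L_p$ be non-empty subsets of $[m]$. A \emph{hitting set} is a subset of $[m]$ that meets each of them. Let $\Phi$ now be the $p\times m$ zero-one matrix with $\Phi_{ij}=1$ exactly when $j\in L_i$.

\begin{myprop}\label{prop:hitting}
Set $n=m+p$, $x(t_0)=0$, and
\[
A=\mathrm{diag}(1,\ldots,n)+\begin{bmatrix}0&0\\ \Phi&0\end{bmatrix},\qquad
\chi=\sum_{i=1}^{p}e_{m+i}.
\]
In either model, the optimal value of Problem~\ref{pr:1} equals the size of a smallest hitting set.
\end{myprop}

The use of distinct eigenvalues, and the replacement step in the proof, come from \cite{Olshevsky}.

\subsection{The Greedy Algorithm on a Star Network}

Consider the diagonal model and a transfer from $0$ to $v$. Algorithm~1 of \cite{TJP} starts with $B=0$ and repeatedly actuates a node that most decreases the squared distance from $v$ to $\mathcal{S}(B)$. It stops once this squared distance is at most $\epsilon$. According to \cite[Theorem~3]{TJP}, it uses at most $\lceil\ln(\|v\|^2/\epsilon)\rceil$ times the optimal value of Problem~\ref{pr:1}. The supermodularity property behind this claim was refuted in \cite{JOPT}. The next example shows, with no complexity assumption, that the bound itself is false.

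Let $n=p+2$ and $v=e_1+\cdots+e_p$, and let the only non-zero column of $A$ be
\[
Ae_{p+2}=v+p\,e_{p+1}.
\]
Actuating nodes $p+1$ and $p+2$ makes $v$ reachable, so the optimal value is at most two.

Suppose that the algorithm has so far chosen only nodes in $[p]$, and that $r\geq1$ of these nodes remain. Choosing one of them decreases the squared distance by $1$. Choosing node $p+1$ decreases it by $0$. Choosing node $p+2$ adds two directions, orthogonal to each other and to $\mathcal{S}(B)$: one is $e_{p+2}$, and the other is the sum $w$ of $p\,e_{p+1}$ and the $r$ remaining unit vectors. The decrease is then
\[
\frac{(v^Tw)^2}{\|w\|^2}=\frac{r^2}{r+p^2}<1.
\]
Hence, for $\epsilon=1/2$, the algorithm actuates all the nodes in $[p]$. For $p=7$ it uses seven actuators, whereas the claimed bound is at most $2\lceil\ln14\rceil=6$.

\section{Concluding Remarks}\label{sec:con}

Minimal state and subset reachability are NP-hard already for two layers of integrators with unit weights. To see this, it is enough to note that a node which no input can influence stays at rest, and to apply one explicit pulse. The count relies on the tight budget of exact cover. For strong lower bounds on approximation, the stacked construction of \cite{JOPT} remains the appropriate tool.

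\appendices

\section{Proofs of the Main Results}

\subsection{Lemma \ref{lem:main}}

\begin{proof}
For $j\in[m]$ and $i\in[3k]$, the dynamics read
\[
\dot{x}_j=(Bu)_j,\qquad
\dot{x}_{m+i}=\sum_{j:\,i\in T_j}x_j+(Bu)_{m+i}.
\]

Suppose that $\{T_j\}_{j\in J}$ is an exact cover. The function $\varphi(t)=6(t-t_0)(t_1-t)/(t_1-t_0)^3$ vanishes at $t_0$ and $t_1$, and has integral $1$ over $[t_0,t_1]$. Actuate the $k$ nodes in $J$ with the common signal $\dot\varphi$. Then $x_j=\varphi$ for $j\in J$, and $x_j=0$ for $j\in[m]\setminus J$. Each element $i$ lies in exactly one triple of the cover, so $\dot{x}_{m+i}=\varphi$. Hence $x(t_1)=\chi\in\mathcal{N}$.

Conversely, suppose that $\mathcal{N}$ is reached with at most $k$ actuated nodes. Say that node $j\in[m]$ \emph{serves} the three elements of $T_j$, and that node $m+i$ serves only the element $i$. If no actuated node served $i$, then every $x_j$ with $i\in T_j$ would stay at zero, and so would $x_{m+i}$, contradicting $x(t_1)\in\mathcal{N}$. Thus at most $k$ actuated nodes serve all $3k$ elements. It follows that there are exactly $k$ of them, that each serves three elements, and that no element is served twice. They form an exact cover.
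\end{proof}

\subsection{Proposition \ref{prop:hitting}}

\begin{proof}
Suppose that $\chi$ is reachable. For each $i\in[p]$, some node of $L_i\cup\{m+i\}$ is actuated, since otherwise all these nodes would stay at zero. Replacing each actuated node $m+i$ by a member of $L_i$ turns the actuated set into a hitting set that is no larger.

Conversely, let $H$ be a hitting set, and put $\delta=\sum_{j\in H}e_j$. The matrix $A$ has the eigenvector $e_{m+i}$ for the eigenvalue $m+i$, and the eigenvector
\[
v_j=e_j-\sum_{i:\,j\in L_i}\frac{e_{m+i}}{m+i-j}
\]
for the eigenvalue $j\in[m]$. In these terms,
\[
\delta=\sum_{j\in H}v_j+\sum_{i=1}^{p}h_ie_{m+i},\quad
h_i=\sum_{j\in H\cap L_i}\frac{1}{m+i-j},
\]
and $h_i>0$ because $H$ meets $L_i$. By interpolation, there is a polynomial $q$ of degree less than $n$ with $q(j)=0$ for $j\in[m]$ and $q(m+i)=1/h_i$ for $i\in[p]$. Then $q(A)\delta=\chi$. In both models $\delta$ lies in the column space of $B$, so $\chi\in\mathcal{S}(B)$.
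\end{proof}

\end{document}
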